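# Likelihood Matching for Separated Mixtures: Logarithmic Rates and Mode Erasure

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood Matching (LM) trains a diffusion model by a Gaussian quasi-likelihood that fits both the mean and the covariance of each reverse transition. One motivation for it is that score matching estimates well-separated mixtures inefficiently. We ask how LM itself behaves as the modes separate, and find that the covariance term is harmful. Consider the weights of a Gaussian mixture with known centres and component variance $v$, in any dimension. The asymptotic covariance of the LM estimator grows like $1/(v\log^2(1/v))$, and we give the constant. When $v$ is polynomially smaller than $1/n$, point masses included, the error has exact order $1/\log n$ for generic weights. Denoising score matching on the same paths keeps the rate $n^{-1/2}$. Refining the time grid can make LM inconsistent, and we determine its limit. For $K$ affinely independent point masses and a sufficiently fine grid, the limit erases every mode of weight at most $1/(K+2)$. Giving the Hessian its own parameter restores the rate $n^{-1/2}$ for the score, but not for the Hessian.

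## 1. Introduction

Diffusion models are usually trained by denoising score matching, which fits the conditional mean of each reverse transition (Ho et al., 2020; Song et al., 2021). Qian et al. (2025) proposed Likelihood Matching (LM), which also fits the conditional covariance and scores the pair by a Gaussian log-density. They motivate it by the statistical inefficiency of score matching on multimodal data (Koehler et al., 2023). They prove that the resulting quasi-maximum likelihood estimator (QMLE) is consistent in an oracle parametric model, and they test it on Gaussian mixtures.

This raises a question: *does LM remain accurate as the modes of a mixture separate?* One might expect so. Separation makes the weights easier to estimate, and LM approximates the likelihood more closely as its time grid is refined.

We show that the answer is no. The cause is the transition that ends at the clean data. There the posterior covariance is governed by the very small posterior probabilities of neighbouring modes. Its log-determinant rewards moving weight from those neighbours to the observed mode. The quadratic term cancels this reward in expectation, but only through misclassifications that are too rare to appear in the sample.

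Our contributions are as follows.

- We find the exact growth of the asymptotic covariance of the QMLE as the component variance tends to zero (Theorem 5.3).
- We show that once the modes are sharp enough, the error is a deterministic vector divided by $\log n$, for every fixed number of time points (Theorem 5.4).
- We determine the limit of the QMLE on fine grids and characterize when it is consistent (Theorem 5.5). For point masses and sufficiently fine grids, the limit comes from one backward diffusion step on a neighbour graph of the centres (Corollary 5.6).
- We show that score matching, and the score parameter of LM with a separately parameterized Hessian, converge at rate $n^{-1/2}$ at every separation (Theorem 5.7).

All proofs are in Appendix A.

## 2. Related Works

**Statistical Efficiency of Diffusion Objectives.** Koehler et al. (2023) showed that score matching without noise is inefficient under poor isoperimetry. Noise removes this obstacle. Chewi et al. (2025) proved that the DDPM loss, integrated exactly over time and noise, gives an asymptotically efficient estimator. For the weight of a two-component Gaussian mixture, Lütke Schwienhorst et al. (2026) obtained error bounds that do not deteriorate with separation, and Dennehy et al. (2026) bounded the sensitivity of the loss from below. These works concern first-order losses. We show that adding covariance matching brings back a dependence on separation, by a different mechanism.

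**Learning Reverse Covariances.** Learned covariances appear in Nichol and Dhariwal (2021) and Bao et al. (2022). Akhtar et al. (2026) showed that the exact covariance improves the order of the discretization error. Our subject is the estimation error. Nichol and Dhariwal reported noisy gradients of the variational bound, and Seitzer et al. (2022) and Stirn et al. (2023) described optimization failures of heteroscedastic Gaussian losses. The failures below occur at the global minimizer of a model containing the truth.

**Gaussian Quasi-Likelihood.** Correct first and second moments make the Gaussian QMLE consistent under standard conditions (Gourieroux et al., 1984). Unlike the mean-only equations of Wedderburn (1974), its precision depends on fourth moments (Crowder, 1987), and heavy tails can slow its rate (Hall and Yao, 2003). We use the classical idea that a heavy-tailed sample mean follows a truncated expectation (Feller, 1971, Section VII.7). Chatterjee and Diaconis (2018) use the same idea for importance sampling. To our knowledge, the rates and limits obtained here are new.

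## 3. Background and Motivations

### 3.1. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $e_j$ for the coordinate vectors of $\mathbb R^K$. Parameters lie in $\mathbb H=\{g\in\mathbb R^K:\sum_jg_j=0\}$. Gradients and matrix inverses for parameters are taken on $\mathbb H$, and $\partial_g$ is the derivative in the direction $g$. We set $\log(1/0)=\infty$. Constants $C,c>0$ may depend on the centres, on the weight floor $\eta$ introduced below, and on $N,T$ when these are fixed. They never depend on $n$ or $v$.

### 3.2. Preliminaries and Motivations

The forward process is $dX_t=-\frac12X_t\,dt+dW_t$, with marginal densities $q_t$. Take $s<t$ and put $\sigma^2=1-e^{-(t-s)}$. Given a score model $s_t$ and a Hessian model $H_t$, LM approximates the law of $X_s$ given $X_t$ by

$$
\hat p_{s|t}=\mathcal N\Big(e^{(t-s)/2}\{X_t+\sigma^2s_t(X_t)\},\ e^{t-s}\sigma^2\{I+\sigma^2H_t(X_t)\}\Big).
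$$

Each of $n$ independent observations receives its own forward path and its own grid $0=t_0<t_1<\dots<t_N=T$. The LM objective is the sample average of

$$
-\sum_{k=1}^N\log\hat p_{t_{k-1}|t_k}(X_{t_{k-1}}\mid X_{t_k}).
$$

Qian et al. use two kinds of grid. In the *random grid*, $t_1,\dots,t_{N-1}$ are ordered uniform points of $(0,T)$. In the *equispaced grid*, $t_k=kT/N$. Following them, we use *score matching* to mean the case $H_t\equiv0$.

The difficulty is already visible for a coin, $X_0\in\{-1,1\}$. Let $z$ be the model's posterior log-odds of the correct sign given $X_{t_1}$. Up to a constant, the term $k=1$ is

$$
\tfrac12e^{-z}-\log\cosh(z/2).
$$

For small $t_1$ we typically have $z\approx2/t_1$, and the loss is close to $-z/2$. It therefore rewards raising the prior odds of the observed sign. The term $\frac12e^{-z}$ balances this reward through events of probability about $e^{-2/t_1}$. A sample of size $n$ misses those events when $t_1<2/\log n$.

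## 4. Methodology

### 4.1. Quasi-Maximum Likelihood Estimation for Mixtures

Fix distinct centres $a_1,\dots,a_K$, with $K\ge2$, whose affine hull is $\mathbb R^d$. If the centres lie in a larger space, the orthogonal coordinates do not involve the weights and can be dropped. For a known $v\in[0,1]$, consider

$$
q_0(\cdot\,;\theta)=\sum_{j=1}^Kw_j(\theta)\,\mathcal N(a_j,vI),\qquad w_j(\theta)=\frac{e^{\theta_j}}{\sum_le^{\theta_l}} .
$$

The case $v=0$ gives point masses. The parameter space is the compact convex set $\Theta=\{\theta\in\mathbb H:\min_jw_j(\theta)\ge\eta\}$. The true weights $\pi=w(\theta^*)$ satisfy $\min_j\pi_j>\eta>0$.

Let $\mathcal J_n(\theta,\theta')$ be the LM objective with $s_t=\nabla\log q_t(\cdot\,;\theta)$ and $H_t=\nabla^2\log q_t(\cdot\,;\theta')$. The oracle QMLE of Qian et al. is

$$
\hat\theta\in\arg\min_{\theta\in\Theta}\mathcal J_n(\theta,\theta).
$$

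Let $J$ be the component from which $X_0$ was drawn, and put $Y_t=e^{t/2}X_t$ and $u(t)=v+e^t-1$. For a step $s<t$, write $u=u(t)$, $u'=u(s)$ and

$$
\varepsilon=\frac{uu'}{u-u'},\qquad \zeta=\frac{uY_s-u'Y_t}{u-u'},\qquad p_j\propto w_j(\theta)\,e^{-|Y_t-a_j|^2/(2u)} .
$$

Let $m_\theta$ and $A_\theta$ be the mean and covariance of the centres under the posterior probabilities $(p_j)$. Put $\Sigma_\theta=A_\theta+\varepsilon I$.

**Proposition 4.1.** *Given the grid, $\zeta=a_J+\sqrt\varepsilon\,G$, where $G\sim\mathcal N(0,I)$ is independent of $(J,Y_t)$. Up to a term free of the parameters, the loss of the step is*

$$
\ell(\theta,\theta')=\tfrac12\log\det\Sigma_{\theta'}+\tfrac12\big|\Sigma_{\theta'}^{-1/2}(\zeta-m_\theta)\big|^2. \tag{1}
$$

*Score matching replaces $\Sigma_{\theta'}$ by $(u+\varepsilon)I$.*

For fixed $N,T$, define matrices $\mathcal I_\mu$ and $\mathcal I_\Sigma$ by

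$$
g^\top\mathcal I_\mu g=\mathbb E\sum_{\text{steps}}|\Sigma^{-1/2}\partial_gm|^2,\qquad
g^\top\mathcal I_\Sigma g=\tfrac12\,\mathbb E\sum_{\text{steps}}\|\Sigma^{-1/2}(\partial_gA)\Sigma^{-1/2}\|_F^2, \tag{2}
$$

evaluated at $\theta^*$ and $v=0$. Both are finite and positive definite (Lemma A.5). Put $\mathcal I=\mathcal I_\mu+\mathcal I_\Sigma$.

### 4.2. The Neighbour Graph

Write $D_{xj}=|a_x-a_j|^2$, and let $Z\sim\mathcal N(0,I_d)$. For each $x$, list the centres by increasing distance from $a_x$, breaking ties by decreasing $\langle a_j,Z\rangle$. The list begins with $a_x$. For $j\ne x$, let $\kappa_{xj}$ be the squared distance from $a_j$ to the affine hull of the centres listed before it. Set $\kappa_{xx}=0$ and

$$
P_{xj}=\mathbb P(\kappa_{xj}>0),\qquad \bar\kappa_{xj}=\mathbb E\,\kappa_{xj}.
$$

Thus each centre greedily selects its $d$ nearest affinely independent neighbours, and $P_{xj}$ is the probability that $x$ selects $j$. In particular $\sum_jP_{xj}=d$.

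## 5. Theoretical Analysis

We consider two regimes. The first corresponds to the training algorithm of Qian et al., and the second to their consistency theorem.

**Assumption 5.1 (Fixed Number of Steps).** The grid is random, and $N\ge2$ and $T>0$ are fixed. We write $\rho=(N-1)/T$.

**Assumption 5.2 (Fine Grids).** The grid is random or equispaced. As $n\to\infty$, we have $T\to\infty$ and $\Delta=T/N\to0$, with $T\Delta$ bounded. The variance $v=v_n$ may depend on $n$, and

$$
\Delta\log n\to\alpha\in[0,\infty],\qquad \Delta\log(1/v)\to\omega\in(0,\infty].
$$

For equispaced grids, neither $2\alpha$ nor $2\omega$ equals a number $D_{xj}$ with $x\ne j$.

**Theorem 5.3 (Variance under Separation).** *Under Assumption 5.1, for each fixed $v\in(0,1]$ the law of $\sqrt n(\hat\theta-\theta^*)$ converges to a normal law $\mathcal N(0,\Xi_v)$. As $v\downarrow0$,*

$$
v\log^2(1/v)\,\Xi_v\longrightarrow\mathcal I^{-1}V\mathcal I^{-1},\qquad
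V=\frac{\rho}{24}\sum_{x,j}\pi_xD_{xj}\bar\kappa_{xj}\,(e_x-e_j)(e_x-e_j)^\top\ne0 .
$$

The asymptotic covariance of maximum likelihood stays bounded as $v\downarrow0$, since it tends to that of the multinomial model. In the worst direction, the relative efficiency of LM therefore vanishes at the exact rate $v\log^2(1/v)$. When $n$ is much smaller than $1/v$, a bias replaces this variance.

**Theorem 5.4 (Logarithmic Rate).** *Under Assumption 5.1, suppose that $\log(1/v_n)/\log n\to\gamma\in(0,\infty]$, where $v_n=0$ is allowed. Then*

$$
(\log n)(\hat\theta-\theta^*)\ \xrightarrow{\,p\,}\ \frac\rho4\Big(1-\frac1\gamma\Big)_+\mathcal I^{-1}b,\qquad
b=\sum_{x,j}\pi_xP_{xj}D_{xj}\,(e_x-e_j).
$$

The map $\pi\mapsto b$ is linear and nonzero. Hence, for $\gamma>1$, the error has exact order $1/\log n$ outside a lower-dimensional set of weights.

For fine grids, define $F_{xj}(z)=\exp\{-D_{xj}/(2z)\}$ in the random case and $F_{xj}(z)=\mathbf 1\{D_{xj}<2z\}$ in the equispaced case. In both cases $F_{xj}(0)=0$ and $F_{xj}(\infty)=1$.

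**Theorem 5.5 (Limit on Fine Grids).** *Under Assumption 5.2, $w(\hat\theta)$ converges in probability to the unique minimizer $w^\dagger$ over $w(\Theta)$ of*

$$
\Psi(w)=-\sum_x\pi_x\log w_x+\frac12\sum_{x,j}\pi_xP_{xj}\Big\{F_{xj}(\omega)\log\frac{w_j}{w_x}+F_{xj}(\alpha\wedge\omega)\frac{\pi_jw_x}{\pi_xw_j}\Big\}.
$$

*Moreover, $w^\dagger=\pi$ if and only if*

$$
\sum_{x,j}\pi_xP_{xj}\{F_{xj}(\omega)-F_{xj}(\alpha\wedge\omega)\}(e_x-e_j)=0. \tag{3}
$$

On random grids, LM is thus consistent for all weights exactly when $\alpha\ge\omega$. For point masses this means $N/T=o(\log n)$. At the other extreme the limit is explicit.

**Corollary 5.6 (Sharpening and Erasure).** *Suppose that $\alpha=0$ and $\omega=\infty$ in Theorem 5.5. This holds, for example, when $v=0$ and $N/(T\log n)\to\infty$. Define*

$$
\pi^\sharp_x=\pi_x+\frac12\sum_j\big(\pi_xP_{xj}-\pi_jP_{jx}\big).
$$

*Then $w^\dagger_x=\max\{\eta,\pi^\sharp_x/z\}$, where $z>0$ makes the weights sum to one. If $\min_x\pi^\sharp_x\ge\eta$, then $w^\dagger=\pi^\sharp$. As $\eta\downarrow0$, $w^\dagger$ tends to the normalized positive part of $\pi^\sharp$.*

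The vector $\pi^\sharp$ is an Euler step of length $1/2$, backward in time, for the random walk with jump rates $P_{xj}$. A mode with $\pi^\sharp_x\le0$ is *erased*: its limiting weight is the floor $\eta$, however small the floor is.

These results do not contradict the consistency theorem of Qian et al., which concerns a fixed density under a uniform approximation condition. They show that its conclusion is not uniform in the separation and does not extend to discrete data. The next result identifies the covariance term as the cause.

**Theorem 5.7 (Separate Hessian Parameter).** *Suppose that Assumption 5.1 holds.*

1. *Let $\tilde\theta$ minimize over $\Theta$ either the score matching objective or $\mathcal J_n(\cdot,\theta')$, where $\theta'\in\Theta$ may depend on the data. Then $\tilde\theta-\theta^*=O_p(n^{-1/2})$ along every sequence $v_n\in[0,1]$.*
2. *Let $(\tilde\theta,\tilde\theta')$ minimize $\mathcal J_n$ over $\Theta^2$. Then Theorems 5.3 and 5.4 hold for $\tilde\theta'$, with $\mathcal I_\Sigma$ in place of $\mathcal I$.*

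So in the oracle model LM can be repaired by fitting the two parameters separately and then using $\tilde\theta$ for both the score and the Hessian.

## 6. Examples

We evaluate the formulas for point masses.

**A Coin.** Let the centres be $\pm1$, with $\pi_+=\mathbb P(X_0=1)$, and put $g=(\frac12,-\frac12)$. By Theorem 5.4, the error in the log-odds is

$$
\frac{(N-1)(2\pi_+-1)+o_p(1)}{T\,(g^\top\mathcal Ig)\,\log n}.
$$

The more common side is overestimated. For a biased coin, reaching error $\delta$ takes $\exp(\Theta(1/\delta))$ observations, whereas score matching takes $O(\delta^{-2})$. In Corollary 5.6 we have $\pi^\sharp_+=2\pi_+-\frac12$. A coin with probability $0.7$ is learned as one with probability $0.9$, provided that $\eta\le0.1$. A side with probability at most $1/4$ is erased.

**Few Modes in High Dimension.** Suppose that the $K$ centres are affinely independent, as are $K$ generic points in a space of dimension at least $K-1$. Then $P_{xj}=1$ for all $j\ne x$, and

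$$
\pi^\sharp_x=\frac{K+2}{2}\Big(\pi_x-\frac1{K+2}\Big).
$$

As $\eta\downarrow0$, the limit in Corollary 5.6 is soft thresholding of the weights at $1/(K+2)$, followed by normalization. It does not depend on the positions of the centres.

**Binary Vectors.** On $\{-1,1\}^d$, each vertex selects its $d$ Hamming neighbours. The map $\pi\mapsto\pi^\sharp$ multiplies every Walsh coefficient of degree $k$ by $1+k$. If $\min_x\pi^\sharp_x\ge\eta$, the limiting model has twice the true means $\mathbb EX_i$ and three times the true moments $\mathbb EX_iX_j$ for $i\ne j$.

## 7. Conclusion

On well-separated mixtures, covariance matching can turn a root-$n$ problem into one with a logarithmic rate, and refining the grid can make the estimator inconsistent. We have determined the variance, the bias and the limiting distribution of weights in terms of a neighbour graph of the centres.

The results concern known centres, a constant noise schedule and one path per observation. For a fixed discrete training set sampled with replacement, they apply with $\pi$ equal to its empirical frequencies and $n$ equal to the total number of paths. They are asymptotic and do not rule out gains at moderate separation, such as those reported by Qian et al. The image experiments in that work use separate networks for the score and the Hessian. Theorem 5.7 suggests that this protects the score, but we prove nothing about neural networks.

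## Appendix A. Technical Results and Proofs

A star denotes evaluation at $\theta^*$. Functions of a single parameter, such as $\ell(\theta)$, have $\theta'=\theta$. The *first step* is $(s,t)=(0,t_1)$. Directions satisfy $g\in\mathbb H$ and $|g|\le1$.

Given $J=x$, we can write $Y_t=a_x+\sqrt u\,Z$, with $Z$ standard normal and independent of the grid. Then

$$
\log\frac{p_x}{p_j}=\log\frac{w_x}{w_j}+\frac{D_{xj}}{2u}-\frac{\langle a_j-a_x,Z\rangle}{\sqrt u}. \tag{4}
$$

In particular,

$$
\max_j\log(1/p_j)\le C\big(1+1/u+|Z|/\sqrt u\big). \tag{5}
$$

Every step has $\varepsilon\ge v$, and every step after the first has $\varepsilon\ge u'\ge v+t_1$.

### A.1. Proof of Proposition 4.1

We can represent $Y_t=a_J+\widetilde W_{u(t)}$ for a Brownian motion $\widetilde W$ independent of $J$. The vector $u\widetilde W_{u'}-u'\widetilde W_u$ is uncorrelated with $\widetilde W_u$ and has covariance $uu'(u-u')I$. This gives the first claim. If $\varepsilon=0$, take any independent $G$.

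Let $f_\theta$ be the density of $Y_t$. Differentiating the mixture gives

$$
u\nabla\log f_\theta=m_\theta-Y_t,\qquad u^2\nabla^2\log f_\theta=A_\theta-uI. \tag{6}
$$

After rescaling, the LM Gaussian for $Y_s$ has mean $Y_t+(u-u')\nabla\log f_\theta$ and covariance $(u-u')I+(u-u')^2\nabla^2\log f_{\theta'}$. The affine map $Y_s\mapsto\zeta$ is free of the parameters, and by (6) it turns this Gaussian into $\mathcal N(m_\theta,\Sigma_{\theta'})$. A zero Hessian corresponds to $A=uI$. ∎

### A.2. Auxiliary Lemmas

The following lemmas are proved in Section A.7. For a given step, put

$$
\nu=\operatorname{tr}\big((\Sigma^*)^{-1}A^*\big)\le d,\qquad M=|(\Sigma^*)^{-1/2}(a_J-m^*)|^2 .
$$

**Lemma A.1.** *The following hold conditionally on the grid, uniformly over the parameters.*

*(a) We have $M\le1/p_J^*$, $M\le C/\varepsilon$ and $\mathbb E(M\mid Y_t)=\nu$. Also $\mathbb E(1-p^*_J)+\mathbb E\operatorname{tr}A^*\le Ce^{-c/u}$.*

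*(b) We have $cp_j^*\le p_j\le Cp_j^*$ and $c\Sigma^*\preceq\Sigma\preceq C\Sigma^*$. If $\partial$ is a first or second derivative in $\theta$, then*

$$
\|(\Sigma^*)^{-1/2}(\partial A)(\Sigma^*)^{-1/2}\|\le C\nu,\qquad |(\Sigma^*)^{-1/2}\partial m|^2\le C\nu,\qquad |\partial m|^2\le C\operatorname{tr}A^* .
$$

*(c) The first and second derivatives of $\ell(\theta,\theta')$ are bounded by $C\sqrt\nu\,(1+M+|G|^2)$.*

At a fixed $\theta$ and for a fixed $g$, define

$$
\hat a_j=\Sigma^{-1/2}(a_j-m),\qquad \Pi_{jl}=\sqrt{p_jp_l}\,\langle\hat a_j,\hat a_l\rangle,\qquad \bar g=\sum_jp_jg_j,\qquad \Gamma_j=\sum_l(g_l-\bar g)\Pi_{jl}^2 .
$$

The next lemma isolates the heavy-tailed part of the gradient $\psi=\partial_g\ell(\theta)$.

**Lemma A.2.** *We have $|\Gamma_j|\le C\min(1,p_j/\varepsilon)$, and*

$$
\psi=-\frac{\Gamma_J}{2p_J}+R\qquad\text{with}\qquad\mathbb ER^2\le C .
$$

*Moreover,*

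$$
\mathbb E(\psi\mid Y_t,\mathrm{grid})=\frac12\sum_j\Big(1-\frac{p_j^*}{p_j}\Big)\Gamma_j+O\Big(\sqrt{1-\max\nolimits_jp_j}\Big).
$$

*At $\theta^*$ this conditional mean is zero.*

**Lemma A.3.** *Fix $x$ and a value of $Z$ that breaks all ties in Section 4.2. Let $u\to0$ in (4), and suppose that $p_j/\varepsilon\to y_j\in[0,\infty]$ for each $j\ne x$. Then $\Gamma_x\to0$ and, for $j\ne x$,*

$$
\Gamma_j\to(g_j-g_x)\lambda_j^2,\qquad\lambda_j=\frac{y_j\kappa_{xj}}{1+y_j\kappa_{xj}} .
$$

*When $y_j=\infty$, we read $\lambda_j$ as $\mathbf 1\{\kappa_{xj}>0\}$.*

**Lemma A.4.** *Let $\psi_1,\dots,\psi_n$ be the first-step gradients of the sample at a fixed $\theta$. For $0<\delta\le1/2$, put*

$$
\chi_n(\delta)=\mathbb P\big(p_j^*\in[n^{-1-\delta},n^{-1+\delta}]\text{ for some }j\big).
$$

*On an event $\mathcal A$ of probability at least $1-Kn^{-\delta}$,*

$$
\frac1n\sum_{i=1}^n\psi_i=\mathbb E\psi+\frac12\,\mathbb E\sum_j\frac{p_j^*}{p_j}\Gamma_j\mathbf 1\{p_j^*<1/n\}+r_n,
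$$

*where $\mathbb E(|r_n|;\mathcal A)\le C\{n^{-\delta/2}+\chi_n(\delta)\}$.*

**Lemma A.5.** *Under Assumption 5.1, let $\mathcal I_\mu(v)$ and $\mathcal I_\Sigma(v)$ be given by (2) at variance $v$, and let $\mathcal I(v)$ be their sum. These matrices are positive definite and continuous in $v\in[0,1]$. If $v_n\to v$, then $\hat\theta$ is consistent and*

$$
\hat\theta-\theta^*=-\{\mathcal I(v)^{-1}+o_p(1)\}\nabla\mathcal J_n(\theta^*)
$$

*with probability tending to one. The same holds for the joint minimizer over $\Theta^2$, with $\operatorname{diag}(\mathcal I_\mu(v),\mathcal I_\Sigma(v))$ in place of $\mathcal I(v)$.*

### A.3. Proof of Theorem 5.3

Let $\mathcal L$ be the sum of the $N$ step losses of one observation. For $v>0$, the gradient $\nabla\mathcal L(\theta^*)$ is centred and square integrable, by Lemmas A.1 and A.2. Lemma A.5 and the central limit theorem give asymptotic normality, with

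$$
\Xi_v=\mathcal I(v)^{-1}\operatorname{Cov}\{\nabla\mathcal L(\theta^*)\}\,\mathcal I(v)^{-1}.
$$

Put $S=\log(1/v)$. It remains to show that $vS^2\,\mathbb E\{\partial_g\mathcal L(\theta^*)\}^2\to g^\top Vg$. All quantities below are evaluated at $\theta^*$.

**Step 1: Reduction to the first step.** For a later step, Lemma A.1 gives

$$
\mathbb E\psi^2\le C(1+\mathbb EM^2)\le C\{1+\mathbb E(v+t_1)^{-1}\}\le C(1+S).
$$

These steps, and the remainder $R$ of the first step, are negligible on the scale $1/(vS^2)$. Given $Y_{t_1}$ and the grid, $J$ has law $(p_j)$. We therefore need the limit of

$$
\frac{vS^2}4\,\mathbb E\frac{\Gamma_J^2}{p_J^2}=\frac{S^2}4\sum_{x,j}\pi_x\,\mathbb E\Big(\frac{v\Gamma_j^2}{p_j}\,\Big|\,J=x\Big). \tag{7}
$$

**Step 2: Localization.** By Lemma A.2 and $\varepsilon\ge v$,

$$
v\Gamma_j^2/p_j\le C\exp\{-|\log(1/p_j)-S|\}. \tag{8}
$$

The event $|Z|>S^{1/4}$ has probability $o(S^{-2})$ and can be discarded. Choose a large constant $C_0>\max D_{xj}$. If $|Z|\le S^{1/4}$ and $u>C_0/S$, then (5) gives $\log(1/p_j)\le S/2$ for large $S$. By (8), this region can be discarded too.

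On the remaining region $p_x\to1$ uniformly, so the term $j=x$ is $O(v)$. For $j\ne x$, put $\Lambda=\log(p_x/p_j)$. By (4), uniformly on this region,

$$
\Lambda=\frac{D_{xj}}{2u}\{1+o(1)\},\qquad\frac{d\Lambda}{du}=-\frac{D_{xj}}{2u^2}\{1+o(1)\}.
$$

For fixed $Z$ we may thus replace $u$ by the variable $z=S-\Lambda$. The Jacobian is $|du/dz|=\{1+o(1)\}D_{xj}/(2\Lambda^2)\le C/S^2$.

**Step 3: Passing to the limit.** The density of $u=v+e^{t_1}-1$ is at most $\rho$, and it tends to $\rho$ as $t_1\to0$. For fixed $z$ we have $u\sim D_{xj}/(2S)$, $\varepsilon\sim v$ and $p_j/\varepsilon\to y=e^z$. For almost every $Z$, each other ratio $p_l/\varepsilon$ tends to $0$ or $\infty$, so Lemma A.3 applies. By (8), the integrand is dominated by $Ce^{-|z|}$. Hence

$$
S^2\,\mathbb E\Big(\frac{v\Gamma_j^2}{p_j}\,\Big|\,J=x\Big)\to\frac{\rho D_{xj}}2(g_j-g_x)^2\,\mathbb E\int_0^\infty\Big(\frac{y\kappa_{xj}}{1+y\kappa_{xj}}\Big)^4\frac{dy}{y^2}
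=\frac{\rho D_{xj}\bar\kappa_{xj}}6(g_j-g_x)^2 .
$$

Here we used $\int_0^\infty y^2(1+y)^{-4}dy=1/3$. Substituting into (7) gives $g^\top Vg$. Finally, $V\ne0$ because each centre selects at least one neighbour. ∎

### A.4. Proof of Theorem 5.4

Put $L=\log n$. By Lemma A.5, it suffices to prove that

$$
L\,\partial_g\mathcal J_n(\theta^*)\xrightarrow{\,p\,}-\frac\rho4(1-1/\gamma)_+\langle b,g\rangle. \tag{9}
$$

**Step 1: The later steps.** Their gradients are centred, and Lemma A.1 gives

$$
\mathbb E|\psi|^{3/2}\le C(1+\mathbb EM^{3/2})\le C(1+\mathbb Et_1^{-1/2})\le C .
$$

For independent centred variables, $\mathbb E|\sum_i\xi_i|^{3/2}\le2\sum_i\mathbb E|\xi_i|^{3/2}$ (von Bahr and Esseen, 1965). The later steps therefore contribute $O_p(n^{-1/3})$ to $\partial_g\mathcal J_n(\theta^*)$.

**Step 2: The first step.** We apply Lemma A.4, in which $\mathbb E\psi=0$ and $p_j=p_j^*$. Substitute $t_1=r/L$. The density of $r$, multiplied by $L$, is at most $\rho$ and tends to $\rho$ pointwise. Since $\gamma>0$, we have $v_nL\to0$. For fixed $r>0$, $J=x$ and $Z$, it follows that

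$$
uL\to r,\qquad\frac{\log(1/p_j)}L\to\frac{D_{xj}}{2r},\qquad\frac{\log(1/\varepsilon)}L\to\gamma .
$$

For almost every $(r,Z)$, Lemma A.3 now gives

$$
\Gamma_j\mathbf 1\{p_j<1/n\}\to(g_j-g_x)\,\mathbf 1\{\kappa_{xj}>0\}\,\mathbf 1\Big\{1<\frac{D_{xj}}{2r}<\gamma\Big\}.
$$

To justify dominated convergence, note that $u\ge r/L$. For $r$ and $n$ larger than fixed constants, (5) shows that $\min_jp_j\le n^{-1/2}$ forces $|Z|^2\ge cLr$. This event has probability at most $Ce^{-cr}$. Integrating in $r$, we obtain

$$
L\,\mathbb E\sum_j\Gamma_j\mathbf 1\{p_j<1/n\}\to\rho\sum_{x,j}\pi_xP_{xj}(g_j-g_x)\frac{D_{xj}}2\Big(1-\frac1\gamma\Big)_+ .
$$

The same domination gives

$$
\limsup_nL\chi_n(\delta)\le\rho\sum_{x\ne j}\pi_x\frac{D_{xj}}2\Big(\frac1{1-\delta}-\frac1{1+\delta}\Big)\le C\delta .
$$

Letting $n\to\infty$ and then $\delta\downarrow0$ in Lemma A.4 proves (9). ∎

### A.5. Proofs of Theorem 5.5 and Corollary 5.6

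We show that $\mathcal J_n(\theta)-\mathcal J_n(\theta^*)$ converges to $\Psi(w(\theta))-\Psi(\pi)$ in probability, uniformly on $\Theta$. The first step produces the second sum in $\Psi$, and the later steps produce the first.

**Step 1: The first step.** Fix $\theta$. We can couple the grids so that $t_1/\Delta\to\xi$ almost surely. Here $\xi=1$ for equispaced grids, and $\xi$ is standard exponential for random grids. In both cases $\mathbb P\{D_{xj}/(2\xi)<z\}=F_{xj}(z)$.

Since $\omega>0$, we have $v/\Delta\to0$ and $u/\Delta\to\xi$. Given $J=x$, it follows from (4) that

$$
\Delta\log\frac1{p_j}\to\frac{D_{xj}}{2\xi},\qquad\Delta\log\frac1\varepsilon\to\omega,\qquad\frac{p_j^*}{p_j}\to\frac{\pi_jw_x}{\pi_xw_j}.
$$

The first limit also holds for $p_j^*$. For $j\ne x$, the variable $D_{xj}/(2\xi)$ has no atom at $\alpha$ or $\omega$. In particular $\lim_{\delta\downarrow0}\limsup_n\chi_n(\delta)=0$. By Lemmas A.2 and A.4, the average first-step gradient equals

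$$
\frac12\,\mathbb E\sum_j\Big(1-\frac{p_j^*}{p_j}\mathbf 1\{p_j^*\ge1/n\}\Big)\Gamma_j+o_p(1).
$$

By Lemma A.3 and bounded convergence, this tends to

$$
\frac12\sum_{x,j}\pi_xP_{xj}(g_j-g_x)\Big\{F_{xj}(\omega)-F_{xj}(\alpha\wedge\omega)\frac{\pi_jw_x}{\pi_xw_j}\Big\}. \tag{10}
$$

Expression (10) is the derivative in the direction $g$ of the second sum in $\Psi$, including its factor $\frac12$. By Lemma A.1(c), the average gradient has a Lipschitz constant on $\Theta$ whose expectation is bounded. Convergence on finite nets therefore implies uniform convergence. Integrating along segments from $\theta^*$ gives the required convergence for the first step.

**Step 2: Comparing one later step with the exact likelihood.** Let $\mathrm{LR}_t(\theta)$ be the log-ratio of the densities of $Y_t$ under $\theta^*$ and $\theta$. Then

$$
\mathrm{LR}_t(\theta)=-\log\sum_jp_j^*\frac{w_j}{\pi_j},\qquad\Big|\mathrm{LR}_t(\theta)-\log\frac{\pi_J}{w_J}\Big|\le C(1-p_J^*). \tag{11}
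$$

By Bayes' rule, the log-ratio of the exact reverse transition densities is $\mathrm{LR}_s-\mathrm{LR}_t$. Put $h=1/\varepsilon=1/u'-1/u$ and

$$
e(s,t)=\mathbb E\Big[\sup_\theta\big|\ell(\theta)-\ell(\theta^*)-\mathrm{LR}_s(\theta)+\mathrm{LR}_t(\theta)\big|\ \Big|\ \mathrm{grid}\Big].
$$

Lemma A.1, the bound $\nu\le\min(d,h\operatorname{tr}A^*)$ and (11) give

$$
e(s,t)\le C\min\{1,(1+\sqrt h)e^{-c/u}\}. \tag{12}
$$

For $h\le1$ there is a second bound. Put $\tau=\sqrt h$ and $z=\tau(\zeta-m)$, so that $|z|\le|G|+C$. Relative to $\mathcal N(m,\varepsilon I)$, the exact and the Gaussian conditional log-densities of $\zeta$ are, respectively,

$$
\log\sum_jp_j\,e^{\tau\langle z,a_j-m\rangle-\tau^2|a_j-m|^2/2}
\qquad\text{and}\qquad
\tfrac12z^\top\{I-(I+\tau^2A)^{-1}\}z-\tfrac12\log\det(I+\tau^2A).
$$

Regard these as functions of $\tau\in[0,1]$ with $z$ fixed. Both have the second-order Taylor polynomial $\frac{\tau^2}2(z^\top Az-\operatorname{tr}A)$ at zero. Both have third derivatives bounded by $C(1+|z|)^3$, because the centres are bounded. Thus $e(s,t)\le Ch^{3/2}$ for $h\le1$.

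For $h\le1$, take the geometric mean of this bound and (12), with weights $5/6$ and $1/6$. For $h>1$, use (12) alone. In either case,

$$
e(s,t)\le Ch^{5/4}e^{-c/u}. \tag{13}
$$

**Step 3: Summing over the grid.** We have $N\le C\Delta^{-2}$. For a random grid, the probability that some spacing exceeds $\sqrt\Delta$ is at most $N\exp\{-1/(2\sqrt\Delta)\}$. By (12), this event contributes $o(1)$ to $\mathbb E\sum_{k\ge2}e(t_{k-1},t_k)$. We may therefore assume, for either grid, that all spacings are at most $\sqrt\Delta$.

If $u'\ge u/2$, then $h\le2(t-s)e^t/u^2$, and (13) gives $e(s,t)\le C(t-s)^{5/4}e^{-t}$. The sum over such steps is at most $C\Delta^{1/8}$.

If $u'<u/2$, then $u<2(u-u')\le2\sqrt\Delta\,(u+1)$, so $u\le4\sqrt\Delta$ for small $\Delta$. Also $h\le1/t_1$ and $\mathbb Et_1^{-1/2}\le C\Delta^{-1/2}$. By (12), the expected sum over such steps is at most $CN\Delta^{-1/2}e^{-c/\sqrt\Delta}=o(1)$.

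The exact log-ratios telescope to $\mathrm{LR}_{t_1}-\mathrm{LR}_T$. By (11) and Lemma A.1(a), $\mathrm{LR}_{t_1}$ approaches $\log(\pi_J/w_J)$. At time $T$ we have $p^*\to\pi$ in probability, so $\mathrm{LR}_T\to0$. Both limits hold in $L^1$, uniformly in $\theta$, since the log-ratios are bounded. Hence

$$
\mathbb E\sup_\theta\Big|\sum_{k\ge2}\{\ell_k(\theta)-\ell_k(\theta^*)\}-\log\frac{\pi_J}{w_J}\Big|\to0,
$$

where $\ell_k$ is the loss of step $k$. Averaging over the sample and applying the law of large numbers to the labels gives the limit $\sum_x\pi_x\log(\pi_x/w_x)$.

**Step 4: The minimizer.** As a function of $\theta\in\mathbb H$, the first sum in $\Psi$ is strictly convex. Every other term is linear or a nonnegative multiple of the exponential of a linear function. So $\Psi$ has a unique minimizer on $\Theta$, and uniform convergence implies that $\hat\theta$ converges to it.

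The point $\theta^*$ is interior, so it is the minimizer exactly when the gradient vanishes there. The first sum is stationary at $\theta^*$, and (10) vanishes at $w=\pi$ for all $g$ exactly when (3) holds. This proves the theorem.

When $\alpha=0$ and $\omega=\infty$, we have $\Psi(w)=-\sum_x\pi_x^\sharp\log w_x$, with $\sum_x\pi^\sharp_x=1$. If $\pi_x^\sharp\le0$ and $w_x>\eta$, moving mass from $x$ to a coordinate with positive coefficient decreases $\Psi$. So $w_x^\dagger=\eta$ for these $x$. The problem is convex in the remaining coordinates, and its Lagrange conditions give $w^\dagger_x=\max\{\eta,\pi^\sharp_x/z\}$. The other statements of the corollary follow from this formula. ∎

### A.6. Proof of Theorem 5.7

**Part 1.** We use the following maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Suppose that centred functions $f_\vartheta$ are indexed by a bounded subset of a Euclidean space, with $|f_\vartheta|\le F$ and $|f_\vartheta-f_{\vartheta'}|\le F|\vartheta-\vartheta'|$. Then the supremum over $\vartheta$ of their absolute sample means has expectation at most $C\|F\|_2\,n^{-1/2}$.

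Write $\theta-\theta^*=\delta g$ with $|g|=1$ and $\delta\ge0$. Then $m_\theta-m^*=\delta\bar m$, where

$$
\bar m=\bar m(\theta,g)=\int_0^1\partial_gm_{\theta^*+r(\theta-\theta^*)}\,dr .
$$

Let $\Sigma'$ be $\Sigma_{\theta'}$ or $(u+\varepsilon)I$, according to the objective. By (1), the objective at $\theta$ minus its value at $\theta^*$ is

$$
\frac{\delta^2}{2n}\sum_{i,k}\bar m^\top(\Sigma')^{-1}\bar m-\frac\delta n\sum_{i,k}\bar m^\top(\Sigma')^{-1}(\zeta-m^*), \tag{14}
$$

where $i$ runs over observations and $k$ over steps.

The terms of the second sum are centred. By Lemma A.1(b), each term and its Lipschitz constant in $(\theta,\theta',g)$ are bounded by

$$
C(\sqrt M+|G|)\quad\text{for LM},\qquad
C\sqrt{\operatorname{tr}A^*}\,\frac{1+\sqrt\varepsilon|G|}{u+\varepsilon}\quad\text{for score matching}.
$$

By Lemma A.1(a), both bounds have second moments at most $C$. The maximal inequality shows that the second term of (14) is $\delta\,O_p(n^{-1/2})$, uniformly in all the parameters.

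Next, $\Sigma'\preceq C(1+\varepsilon)I$. The function $\sum_k|\bar m|^2/(1+\varepsilon)$ is bounded and Lipschitz in $(\theta,g)$, so its sample mean is uniformly within $O_p(n^{-1/2})$ of its expectation. That expectation is continuous on the compact set of admissible $(v,\delta,g)$. It is positive there by the identifiability argument in the proof of Lemma A.5.

With probability tending to one, (14) is therefore at least $c\delta^2-\delta\,O_p(n^{-1/2})$. It is nonpositive at $\tilde\theta$, which proves the claim.

**Part 2.** At the truth, the gradient of $\mathcal J_n(\theta,\theta')$ in $\theta$ is an average of centred terms with bounded second moments, as just shown. The gradient in $\theta'$ is the gradient of $\theta\mapsto\mathcal J_n(\theta,\theta)$ minus this average. It therefore satisfies the same limits as in Sections A.3 and A.4. The block-diagonal expansion in Lemma A.5 completes the proof. ∎

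### A.7. Proofs of the Auxiliary Lemmas

**Proof of Lemma A.1.** The inequalities $p_j^*(a_j-m^*)(a_j-m^*)^\top\preceq\Sigma^*$ and $\varepsilon I\preceq\Sigma^*$ give the two bounds on $M$. Averaging over the posterior of $J$ gives its conditional mean. By (4),

$$
\mathbb E\Big(\sqrt{p_j^*/p_x^*}\ \Big|\ J=x\Big)=\sqrt{\pi_j/\pi_x}\;e^{-D_{xj}/(8u)} .
$$

Since $1-p_J^*\le\sum_{j\ne J}\sqrt{p_j^*/p_J^*}$ and $\operatorname{tr}A^*\le C(1-p_J^*)$, part (a) follows.

The weights are bounded below, so $p_j$ is comparable to $p_j^*$. Differentiating $p_j$ gives $|\partial p_j|\le Cp_j$. The representation

$$
A=\tfrac12\sum_{j,l}p_jp_l(a_j-a_l)(a_j-a_l)^\top
$$

then shows that $cA^*\preceq A\preceq CA^*$ and $\pm\partial A\preceq CA^*$. Both $\partial m$ and $m-m^*$ have the form $\sum_jc_j(a_j-m^*)$ with $|c_j|\le Cp_j^*$. The Cauchy–Schwarz inequality gives the remaining bounds in (b). It also gives

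$$
|(\Sigma^*)^{-1/2}(\zeta-m)|\le\sqrt M+|G|+C .
$$

Each term in a first or second derivative of (1) contains a derivative of $m$ or $A$, and is at most quadratic in $\zeta-m$. Since $\nu\le d$, part (c) follows. ∎

**Proof of Lemma A.2.** Let $U$ have columns $\sqrt{p_j}(a_j-m)$. Then $\Pi=U^\top(UU^\top+\varepsilon I)^{-1}U$, so $0\preceq\Pi\preceq I$. Therefore

$$
\sum_l\Pi_{jl}^2\le\Pi_{jj}\le\min(1,Cp_j/\varepsilon), \tag{15}
$$

which bounds $\Gamma_j$. Since $\partial_gp_j=p_j(g_j-\bar g)$, we have

$$
\Sigma^{-1/2}\partial_gm=\sum_lp_l(g_l-\bar g)\hat a_l,\qquad
B:=\Sigma^{-1/2}(\partial_gA)\Sigma^{-1/2}=\sum_lp_l(g_l-\bar g)\hat a_l\hat a_l^\top .
$$

In particular $\Gamma_j=p_j\hat a_j^\top B\hat a_j$ and $\|B\|\le C$. Put $\hat G=\sqrt\varepsilon\,\Sigma^{-1/2}G$, so that $|\hat G|\le|G|$. Differentiating (1) gives

$$
\psi=-\langle\Sigma^{-1/2}\partial_gm,\hat a_J+\hat G\rangle+\tfrac12\operatorname{tr}B-\tfrac12(\hat a_J+\hat G)^\top B(\hat a_J+\hat G).
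$$

After removing $-\frac12\hat a_J^\top B\hat a_J=-\Gamma_J/(2p_J)$, the remainder is at most $C(1+|G|)(1+\sqrt M+|G|)$ in absolute value. Its second moment is bounded, because $G$ is independent of $M$ and $\mathbb EM\le d$.

The identity $I=\sum_jp_j\hat a_j\hat a_j^\top+\varepsilon\Sigma^{-1}$ gives $\operatorname{tr}B=\sum_j\Gamma_j+\varepsilon\operatorname{tr}(B\Sigma^{-1})$. Hence

$$
\mathbb E(\psi\mid Y_t,\mathrm{grid})=-\langle\Sigma^{-1/2}\partial_gm,\Sigma^{-1/2}(m^*-m)\rangle+\frac12\sum_j\Big(1-\frac{p_j^*}{p_j}\Big)\Gamma_j .
$$

This vanishes at $\theta^*$. In general $|\Sigma^{-1/2}(m^*-m)|\le C$ and

$$
|\Sigma^{-1/2}\partial_gm|^2\le d\sum_jp_j(g_j-\bar g)^2\le C(1-\max\nolimits_jp_j),
$$

which gives the stated error term. ∎

**Proof of Lemma A.3.** Write $l\prec j$ if $a_l$ precedes $a_j$ in the list of Section 4.2. By (4), $p_x\to1$, and $p_j/p_l\to0$ whenever $l\prec j$.

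For $f\in\mathbb R^d$, put $f_l=\langle f,a_l-a_x\rangle$, $\bar f=\sum_lp_lf_l$ and $s_f=\sum_lp_lf_l^2$. Since $f_x=0$, we have $\bar f^2\le(1-p_x)s_f$. Consequently,

$$
\sqrt{\Pi_{jj}}=\sup_{f\ne0}\frac{\sqrt{p_j}\,|f_j-\bar f|}{\sqrt{s_f-\bar f^2+\varepsilon|f|^2}}=\sup_{f\ne0}\frac{\sqrt{p_j}\,|f_j|}{\sqrt{s_f+\varepsilon|f|^2}}+o(1).
$$

Thus $\Pi_{xx}\to0$. For $j\ne x$ we get $\Pi_{jj}=1/\Omega_j+o(1)$, where

$$
\Omega_j=\inf\Big\{\sum_l\frac{p_l}{p_j}f_l^2+\frac\varepsilon{p_j}|f|^2:\ f_j=1\Big\}\ge1 .
$$

If $\kappa_{xj}=0$, then $a_j-a_x$ is a linear combination of the earlier differences. The constraint $f_j=1$ forces $\sum_{l\prec j}f_l^2\ge c$, so $\Omega_j\to\infty$. If $y_j=0$, the constraint forces $|f|\ge c$, and again $\Omega_j\to\infty$.

Otherwise, take the shortest $f$ with $f_j=1$ and $f_l=0$ for all $l\prec j$. It has $|f|^2=1/\kappa_{xj}$, which shows that

$$
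\limsup\Omega_j\le1+\frac1{y_j\kappa_{xj}} .
$$

For $y_j=\infty$, this matches $\Omega_j\ge1$. For $y_j<\infty$, the minimizers are bounded, and their limit points satisfy $f_j=1$ and $f_l=0$ for $l\prec j$. This gives the matching lower bound. In every case $\Pi_{jj}\to\lambda_j$.

At most one $y_j$ lies in $(0,\infty)$, so all diagonal entries but at most one tend to $0$ or $1$. By (15), $\sum_{l\ne j}\Pi_{jl}^2\le\Pi_{jj}(1-\Pi_{jj})$. Since $\Pi$ is symmetric, every off-diagonal entry tends to zero. Together with $\bar g\to g_x$, this proves the lemma. ∎

**Proof of Lemma A.4.** Put $Q=\Gamma_J/p_J$, so that $\psi=R-Q/2$ and $|Q|\le C/p_J^*$. The sample mean of $R$ is within $Cn^{-1/2}$ of $\mathbb ER$ in $L^1$.

Split $Q=Q_1+Q_2+Q_3$ according to whether $p_J^*$ lies above, inside or below $[n^{-1-\delta},n^{-1+\delta}]$. Given $Y_{t_1}$ and the grid, $J$ has law $(p_j^*)$. Therefore

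$$
\mathbb EQ_1^2\le Cn^{1-\delta},\qquad\mathbb E|Q_2|\le C\chi_n(\delta),\qquad\mathbb P(p_J^*<n^{-1-\delta})\le Kn^{-1-\delta}.
$$

Let $\mathcal A$ be the event that no observation has $p_J^*<n^{-1-\delta}$. On $\mathcal A$, the sample mean of $Q$ differs from $\mathbb E(Q;\,p_J^*\ge1/n)$ by an error whose $L^1$ norm is at most $C\{n^{-\delta/2}+\chi_n(\delta)\}$. Finally,

$$
\mathbb ER-\tfrac12\mathbb E(Q;\,p_J^*\ge1/n)=\mathbb E\psi+\tfrac12\mathbb E(Q;\,p_J^*<1/n),
$$

and averaging the last term over $J$ gives the stated expression. ∎

**Proof of Lemma A.5.** Put $\mathcal L_v^\circ(\theta,\theta')=\mathcal L(\theta,\theta')-\mathcal L(\theta^*,\theta^*)$ at variance $v$. By Lemma A.1(c), its norm in $C^2(\Theta^2)$ is at most $C\sum_k(1+M_k+|G_k|^2)$, which is integrable.

The expectation of $\mathcal L_v^\circ$ is a sum over steps of

$$
\mathbb E\,\mathrm{KL}\big(\mathcal N(m^*,\Sigma^*)\,\|\,\mathcal N(m_\theta,\Sigma_{\theta'})\big).
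$$

Its Hessian at $(\theta^*,\theta^*)$ is therefore $\operatorname{diag}(\mathcal I_\mu(v),\mathcal I_\Sigma(v))$.

We next check identifiability at any $u>0$. The function $\log(f_\theta/f^*)$ is bounded on $\mathbb R^d$. By (6), if $m_\theta\equiv m^*$ or $A_\theta\equiv A^*$, this function is affine and hence constant. Distinct translates of a Gaussian density are linearly independent, so $\theta=\theta^*$.

Similarly, $\partial_gm=u\nabla\bar g$ and $\partial_gA=u^2\nabla^2\bar g$, where $\bar g$ is a bounded function of $Y_t$. If either derivative vanishes identically, then $\bar g$ is constant, which forces $g=0$ in $\mathbb H$. All these functions are continuous, and $Y_t$ has a positive density. The population objective thus has the unique minimizer $(\theta^*,\theta^*)$, with a positive definite Hessian.

Now couple all values of $v$ through the same label, grid and Brownian motion $\widetilde W$. Since $A\succ0$, we have $\mathcal L_{v_n}^\circ\to\mathcal L_v^\circ$ in $C^2$ almost surely, even when $v=0$. The envelopes are uniformly integrable. Indeed, Lemma A.1(a) gives

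$$
\mathbb E(M;\,M>r)\le K\,\mathbb P(\min\nolimits_jp_j^*<1/r),
$$

and by (5) and $u\ge t_1$ the right side tends to zero as $r\to\infty$, uniformly in $v$. Hence $\mathbb E\|\mathcal L_{v_n}^\circ-\mathcal L_v^\circ\|_{C^2}\to0$. In particular, the information matrices are continuous in $v$.

The uniform law of large numbers holds for functions that are continuous on a compact parameter set and have an integrable envelope (van der Vaart, 1998, Example 19.8). Apply it to $\mathcal L_v^\circ$ and its first two derivatives, and use the $L^1$ convergence above. It follows that $\mathcal J_n-\mathcal J_n(\theta^*,\theta^*)$ converges to $\mathbb E\mathcal L_v^\circ$ in $C^2(\Theta^2)$, in probability. This gives consistency, both on the diagonal $\theta'=\theta$ and on $\Theta^2$. Since $\theta^*$ is interior, a Taylor expansion of the first-order condition gives the stated formulas. ∎
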